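# When Can Autocorrelation Be Exploited In Nonparametric Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine for which regressors a correction for autocorrelated errors can improve nonparametric regression. The errors are stationary Gaussian with a continuous positive spectrum, the regression function lies in a periodic Sobolev ball of order $s>d/2$, and risk is integrated squared error given the regressors. The regressors may be any sequence that is equidistributed at the scale of the bandwidth. We obtain the exact asymptotic minimax risk. A smoother that ignores the autocorrelation attains it if and only if its hat matrix asymptotically commutes with the error covariance. When regressors a fixed number of periods apart rarely share a window, this criterion becomes geometric. For AR(1) errors with coefficient $\rho\neq0$ and unit innovation variance, the effective error variance then lies asymptotically between $1/(1+\rho^2)$ and $1/(1-\rho^2)$. It tends to the upper value if and only if neighbouring regressor values remain neighbours one period later, up to time reversal, with frequency tending to one. It tends to the lower value if and only if this frequency tends to zero. Thus a typical rotation permits no gain, while the doubling map permits a gain but not the full one.

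## 1 Introduction

Whether it pays to model the serial correlation of the errors is an old question in nonparametric regression. The setting is

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where $m$ is smooth and unknown, and $\{\epsilon_t\}$ is stationary and independent of the regressors. The literature gives two opposite answers. For the trend design $X_t=t/T$, kernel estimators have a variance proportional to the long-run variance of the errors (Altman 1990), and GLS weighting brings no first-order improvement (Vilar-Fernández and Francisco-Fernández 2002). For mixing regressors with joint densities, the local polynomial variance is proportional to the marginal variance (Masry and Fan 1997). Pre-whitening reduces this to the innovation variance (Xiao et al. 2003, Martins-Filho and Yao 2009). Linton and Mammen (2008) reduce it further, to the variance of the error in interpolating $\epsilon_t$ from its past and future. K. Yang (2013) seeks a gain from a closed-form estimator that uses only the observations in the kernel window.[^1]

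These results concern particular estimators under two special kinds of design, and the minimax rates of Y. Yang (2001) do not register a gain in the constant. They do not identify the property of the regressors that makes a gain possible. They also leave out regressors that follow a calendar cycle or a deterministic law of motion. In the linear model the answer is classical: least squares is efficient exactly when its hat matrix commutes with the error covariance (Zyskind 1967, Kruskal 1968; see Grenander and Rosenblatt 1957 for an asymptotic theory). That argument does not apply to a smoother, whose competitors may trade bias for variance and may be nonlinear.

In this paper we answer the question for Gaussian errors with a continuous positive spectrum, integrated squared error over a periodic Sobolev ball, and any design that is equidistributed at the scale of the bandwidth. We show that asymptotic commutation is necessary and sufficient for the standard smoother to be minimax among all estimators. We then consider designs in which regressors a fixed number of periods apart rarely share a window. For these we show that commutation holds exactly when pairs of nearby regressor values move together. For AR(1) errors, the interpolation variance is attainable exactly when such pairs separate.

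The intuition is as follows. To correct the observations in a window, one must tell the adjacent errors $\epsilon_{t\pm1}$ apart from $m(X_{t\pm1})$. If the points $X_{t\pm1}$ scatter, the mistakes made in estimating $m$ there average out. If they fill another window of the same shape, the average of the adjacent errors cannot be distinguished from a bump in $m$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

[^1]: The variance formula stated there rests on setting $P\mathbf 1_x\Sigma\mathbf 1_xP'$ equal to the identity, although its rank is only the number of observations in the window. We do not use that formula.

## 2 The Model and the Estimators

The regressors take values in the torus $(\mathbb R/\mathbb Z)^d$, with Euclidean distance $|x-y|$. We condition on them, and treat them as a deterministic array that may change with $T$. The errors have covariance matrix $\Sigma=[\gamma_{t-u}]$ and a spectral density $f$ of period one. Put

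$$\gamma_j=\int_0^1 f(\lambda)\cos(2\pi j\lambda)\,d\lambda,\qquad c_j=\int_0^1 \frac{\cos(2\pi j\lambda)}{f(\lambda)}\,d\lambda .$$

The marginal variance is $\sigma_+^2=\gamma_0$ and the interpolation variance is $\sigma_-^2=1/c_0$. For AR(1) errors $\epsilon_t=\rho\epsilon_{t-1}+e_t$ we have $\sigma_\pm^2=\sigma_e^2/(1\mp\rho^2)$, $c_1=-\rho/\sigma_e^2$, and $c_j=0$ for $j\ge2$.

Fix $s>d/2$ and $Q>0$, and let $a_k=\max(1,|k|)^s$ for $k\in\mathbb Z^d$. The class $\Theta$ consists of the real functions whose Fourier coefficients satisfy $\sum a_k^2|m_k|^2\le Q$. Put $N=T^{1/(2s+d)}$, so that $h=1/N$ is the order of the optimal bandwidth. The normalized maximal risk and the minimax risk are

$$R(\hat m)=N^{2s}\sup_{m\in\Theta}\mathrm E\int(\hat m-m)^2,\qquad R_T=\inf_{\hat m}R(\hat m),$$

where the infimum is over all estimators.

Let $V_n$ be the real trigonometric polynomials with frequencies $|k|\le n$, with the $L^2$ inner product. Let $V=V_{\bar N}$, where $\bar N=M_TN$. Throughout, $M_T\to\infty$ sufficiently slowly, at a speed that may depend on the design. Define $\Phi:V\to\mathbb R^T$ by $\Phi g=T^{-1/2}(g(X_t))_t$, and put

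$$y=T^{-1/2}(Y_t)_t,\quad G=\Phi'\Phi,\quad \mathcal I=\Phi'\Sigma^{-1}\Phi,\quad A=\operatorname{diag}(a_k/N^s),\quad \tau=N^{-d}\operatorname{tr}.$$

The *standard smoother* applies the filter of Pinsker (1980) to ordinary least squares:

$$\tilde m=WG^{-1}\Phi'y,\qquad W=W_\mu=(I-\mu A)_+ .\tag{2}$$

Here $\mu=\mu_T$ minimizes $Q\mu^2+\tau(W_\mu^2\mathcal C)$, where $\mathcal C=G^{-1}\Phi'\Sigma\Phi G^{-1}$. The autocorrelation affects only this choice of bandwidth. The hat matrix is $\mathbf H=\Phi WG^{-1}\Phi'$. We use (2) as the benchmark because it is asymptotically minimax under independent errors.

For $\Gamma\succeq0$ let $\Xi_\Gamma=(\Gamma^{-1}+\mathcal I)^{-1}$, extended by continuity to singular $\Gamma$. The *penalized GLS estimator* is

$$\hat m=\Xi_{\Gamma_*}\Phi'\Sigma^{-1}y,\tag{3}$$

where $\Gamma_*$ solves the concave program

$$\mathcal L_*=\max\{\tau(\Xi_\Gamma):\ \Gamma\succeq0,\ \tau(A^2\Gamma)\le Q\}.\tag{4}$$

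Finally, we measure how far neighbouring regressors move together. For $j\ge1$ and $r>0$ let

$$\kappa_T^{(j)}(r)=\frac{\#\{(t,u):|X_t-X_u|\le rh,\ \min_\pm|X_{t+j}-X_{u\pm j}|\le rh\}}{\#\{(t,u):|X_t-X_u|\le rh\}},\tag{5}$$

ignoring indices outside $1,\dots,T$. Write $\kappa_T^{(j)}=\kappa_T^{(j)}(1)$. Apart from the allowance for time reversal, this is a ratio of correlation integrals, as used by Grassberger and Procaccia (1983) and Brock et al. (1996). It is computed from the regressors alone.

## 3 Asymptotic Properties

**Assumption 1** *The errors are stationary Gaussian with mean zero, and $f$ is continuous and positive.*

**Assumption 2** *There is a continuous positive density $p$ such that, for each $r>0$,*
$$\#\{t:X_t\in B\}=(1+o(1))\,T\int_Bp$$
*uniformly over cubes $B$ of side $rh$.*

Assumption 2 places no restriction on the order in which the design points occur. All our results also hold along subsequences. They therefore hold in probability for random regressors that satisfy the assumptions in probability.

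**Theorem 3.1** *Under Assumptions 1 and 2, $R_T=\mathcal L_*+o(1)$, and the estimator (3) satisfies $R(\hat m)=R_T+o(1)$. Moreover, $R_T$ is bounded away from zero and infinity.*

This is Pinsker's theorem for an information matrix that need not be diagonal. The duality behind (4) goes back to Pilz (1986), and Pathak et al. (2023) obtain a formula of this type up to a constant factor. The next two theorems are our main results. We write $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 3.2** *Under Assumptions 1 and 2, the standard smoother satisfies $R(\tilde m)=R_T+o(1)$ if and only if*

$$\|\Sigma\mathbf H-\mathbf H\Sigma\|_F\big/\|\mathbf H\|_F\longrightarrow0.\tag{6}$$

To express the risk as a variance, put

$$\mathcal R(v)=\min_{\mu>0}\Big\{Q\mu^2+v\int p^{-1}\int_{\mathbb R^d}(1-\mu|\omega|^s)_+^2\,d\omega\Big\}=\mathcal R(1)\,v^{2s/(2s+d)}.$$

This is the limiting minimax risk under independent errors of variance $v$ (compare Golubev and Nussbaum 1990). Define the *effective variance* $\sigma_T^2$ by $R_T=\mathcal R(\sigma_T^2)$.

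**Assumption 3** *For each $j\ge1$ and $r>0$, $\#\{t:|X_{t+j}-X_t|\le rh\}=o(T)$.*

For a fixed stationary process, this holds in probability as soon as $P(X_j=X_0)=0$ for all $j\ge1$. No joint density is needed.

**Theorem 3.3** *Let Assumptions 1 to 3 hold, and suppose that $f$ is not constant. Let $\ell=\gcd\{j\ge1:\gamma_j\ne0\}$.*

*(a) $R(\tilde m)\to\mathcal R(\sigma_+^2)$, and $\sigma_-^2-o(1)\le\sigma_T^2\le\sigma_+^2+o(1)$.*

*(b) $\sigma_T^2\to\sigma_+^2$ if and only if $\kappa_T^{(\ell)}\to1$.*

*(c) $\sigma_T^2\to\sigma_-^2$ if $\kappa_T^{(j)}\to0$ for every $j\ge1$ with $c_j\neq0$. The converse holds if these $c_j$ all have the same sign.*

*In particular, for AR(1) errors with $\rho\ne0$,*

$$\sigma_T^2\to\frac{\sigma_e^2}{1-\rho^2}\iff\kappa_T^{(1)}\to1,\qquad\quad \sigma_T^2\to\frac{\sigma_e^2}{1+\rho^2}\iff\kappa_T^{(1)}\to0 .$$

**Remark 1:** The criterion in (b) is the same for every error process with $\gamma_1\ne0$. If a design satisfying Assumptions 2 and 3 allows no gain for one such process, it allows none for any process satisfying Assumption 1. The comparison is with all estimators, including those that know $f$.

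**Remark 2:** Both (2) and (3) are linear, so their risks depend only on $\Sigma$. In Theorems 3.1 to 3.3, normality is used only to rule out improvements by nonlinear estimators.

For deterministic dynamics, the criterion reduces to a condition on the derivative of the law of motion.

**Corollary 3.4** *Let $X_{t+1}=S(X_t)$, where $S$ is continuously differentiable on an open set of full measure and its periodic points form a null set. Let Assumptions 1 and 2 hold, with $\gamma_1\neq0$. Then $\sigma_T^2\to\sigma_+^2$ if and only if $\|DS\|\le1$ almost everywhere. Otherwise $\limsup\sigma_T^2<\sigma_+^2$. For AR(1) errors, $\liminf\sigma_T^2>\sigma_-^2$ for every such map.*

The next result evaluates or bounds the effective variance for six designs.

**Proposition 3.5** *Let $d=1$, and let the errors be Gaussian AR(1) with $0<|\rho|<1$. Then the following hold in probability. In (ii) to (iv), $X_1$ is uniform.*

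| | Regressors (mod 1) | Behaviour of $\sigma_T^2/\sigma_e^2$ |
|---|---|---|
| (i) | Stationary and geometrically strongly mixing, with a continuous positive density and a bounded joint density at each lag | $\to1/(1+\rho^2)$ |
| (ii) | $X_{t+1}=bX_t$, with integer $b\ge2$ | bounded away from $1/(1+\rho^2)$, and at most $1/(1-\rho^2/b)+o(1)$ |
| (iii) | $X_{t+1}=X_t+\alpha$ with probability $q<1$, and a fresh uniform draw otherwise; $\alpha$ irrational | $\to\{(1+\rho^2)^2-4\rho^2q^2\}^{-1/2}$ |
| (iv) | As in (iii), with $\alpha=0$ | $\to1/(1+\rho^2-2\rho q)$ |
| (v) | $X_{t+1}=X_t+\alpha$, for almost every $\alpha$ | $\to1/(1-\rho^2)$ |
| (vi) | $X_t=t/T$ | $\to1/(1-\rho)^2$ |

*The standard smoother is asymptotically minimax in (v) and (vi).*

**Remark 3:** Case (v) describes a seasonal regressor whose period is incommensurate with the sampling interval. The standard smoother has the same limiting risk in (ii), (iii) and (v), yet it can be improved only in (ii) and (iii). In those two cases the factor of improvement is unbounded as $|\rho|\to1$. Cases (iv) and (vi) show that the bounds in Theorem 3.3(a) can fail without Assumption 3.

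The estimator (3) depends on $\Sigma$. For AR(1) errors it can be made feasible at no first-order cost. Estimate $(\rho,\sigma_e^2)$ by the method of moments from the residuals of the least squares fit on $V$. Round the result to a $(1/\log T)$-net of the parameter set with $O(\log^2T)$ points. Let $\hat m^*$ be (3) computed at the rounded value.

**Proposition 3.6** *Let Assumption 2 hold, and let the errors be Gaussian AR(1) with $(\rho,\sigma_e^2)$ in a known compact subset of $(-1,1)\times(0,\infty)$. Then $R(\hat m^*)=R_T+o(1)$.*

## 4 Conclusion

The value of modelling the error correlation depends on how nearby regressor values move. Under our assumptions, the standard smoother cannot be improved exactly when its hat matrix asymptotically commutes with the error covariance. If regressors at fixed lags rarely share a window, this happens exactly when neighbours stay neighbours. For AR(1) errors, the full gain is then available exactly when neighbours separate. We have treated the smoothness class as known and have not considered pointwise loss. For chaotic regressors, the risk is given by (4), but we have no closed form for it.

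## A Technical Appendix

### A.1 Preliminaries

The letters $c$ and $C$ denote positive constants. We write $\|Z\|$ for the operator norm, $\|Z\|_2^2=\tau(Z'Z)$, and $[Y,Z]=YZ-ZY$. The relation $Y\approx Z$ means $\|Y-Z\|_2\to0$.

Let $\Pi_n$ be the projection on $V_n$, and put $\Pi=\Pi_{\bar N}$. A radial function $\varphi$ on $\mathbb R^d$ also denotes the operator $\operatorname{diag}\varphi(k/N)$ on $V$. Put

$$\mathbf D=\operatorname{diag}p(X_t),\qquad\Psi=\Phi G^{-1/2},\qquad\mathbf P=\Psi\Psi'.$$

Thus $\Psi$ is an isometry and $\mathbf P$ is the least squares projection. Let $\mathbf T(g)$ be the Toeplitz matrix of a continuous even function $g$ with Fourier coefficients $g_j$. Let $\mathbf J=\mathbf T(2\cos2\pi\lambda)$. We use three elementary facts.

**(F1)** $\|YZ\|_2\le\|Y\|\|Z\|_2$. Also $Z\approx0$ if $Z$ has bounded rank and norm, or has rank $O(N^d)$ and norm $o(1)$.

**(F2)** For symmetric $Y$ and Lipschitz $F$, $\|[F(Y),Z]\|_2\le\operatorname{Lip}(F)\|[Y,Z]\|_2$. To see this, work in an eigenbasis of $Y$.

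**(F3)** $\|\mathbf T(g)\|\le\sup|g|$, and $\mathbf T(g)\mathbf T(\tilde g)-\mathbf T(g\tilde g)$ has bounded rank for trigonometric polynomials $g,\tilde g$. Hence $\Sigma$ and $\Sigma^{-1}$ can be replaced by the Toeplitz matrices of Fejér means of $f$ and $1/f$, or by polynomials in $\mathbf J$. The error is a matrix of arbitrarily small norm plus one of bounded rank and norm.

**Lemma A.1** *Under Assumption 2:*

*(a) $\|G-\Pi p\Pi\|\to0$.*

*(b) $T^{-1}\sum_t(m-\Pi m)(X_t)^2\le C\bar N^{-2s}$ for all $m\in\Theta$.*

*(c) For fixed $M$ and continuous $F$ on $(0,\infty)$, both $\{F(G)-F(p)\}\Pi_{MN}$ and $\{\Phi F(G)-F(\mathbf D)\Phi\}\Pi_{MN}$ tend to zero in operator norm.*

*(d) $[F(G),\varphi]\approx0$ for such $F$ and for continuous, compactly supported $\varphi$.*

**Proof** Let $\chi$ be a Schwartz function whose Fourier transform equals one on the unit ball. Let $\chi_n$ be the periodization of $n^d\chi(n\,\cdot)$. Then $g=g*\chi_n$ for $g\in V_n$. Differentiating and applying Cauchy–Schwarz gives, for a partition into cubes $B$ of side $\eta\le1/n$,

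$$\sum_B|B|\,(\operatorname{osc}_Bg)^2\le C(\eta n)^2\textstyle\int g^2 .$$

Take $n=MN$ and $\eta\sim rh$. By Assumption 2,

$$\Big|T^{-1}\sum_t g(X_t)^2-\int g^2p\Big|\le\{CrM+o(1)\}\int g^2 .$$

Since $r$ is arbitrary, (a) holds for fixed $M$, and hence for slowly increasing $M_T$.

We may also require that every cube of side $1/\bar N$ contain at most $CT\bar N^{-d}$ design points. Since $g^2\le Cg^2*|\chi_n|$, it follows that $T^{-1}\sum g(X_t)^2\le C(n/\bar N)^d\int g^2$ for $g\in V_n$ and $n\ge\bar N$. Apply this to the dyadic frequency blocks of $m-\Pi m$. The resulting series $\sum_j2^{jd/2}(2^j\bar N)^{-s}$ converges because $s>d/2$, which proves (b).

Suppose that $p$ is a trigonometric polynomial and $F$ a polynomial. For $g\in V_{MN}$ and large $T$, we have $F(\Pi p\Pi)g=F(p)g$ and $\Phi(F(p)g)=F(\mathbf D)\Phi g$. Also $[F(p),\varphi]\approx0$, by uniform continuity of $\varphi$. Uniform approximation and (a) now give (c) and (d). ∎

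In particular, the eigenvalues of $G$, $\mathcal I$ and $\mathcal C$ lie in a fixed interval $[c,C]$.

### A.2 Proof of Theorem 3.1

For $B:\mathbb R^T\to V$ and $\Gamma$ feasible in (4), put

$$\mathcal L(B,\Gamma)=\tau\{(I-B\Phi)\Gamma(I-B\Phi)'\}+\tau(B\Sigma B').$$

Its maximum over $\Gamma$ is

$$\mathcal L(B)=Q\|(I-B\Phi)A^{-1}\|^2+\tau(B\Sigma B').$$

This is the normalized maximal risk of $By$ over $\Theta\cap V$. If $\|B\|$ and $\mathcal L(B)$ are bounded, Lemma A.1(b) gives

$$R(By)=\mathcal L(B)+o(1).\tag{7}$$

Let $\Omega=\Phi\Gamma\Phi'+\Sigma$ and $B_\Gamma=\Gamma\Phi'\Omega^{-1}=\Xi_\Gamma\Phi'\Sigma^{-1}$. Completing the square gives

$$\mathcal L(B,\Gamma)=\tau(\Xi_\Gamma)+\tau\{(B-B_\Gamma)\Omega(B-B_\Gamma)'\}.\tag{8}$$

The function $\mathcal L(B,\Gamma)$ is strictly convex and coercive in $B$, and affine in $\Gamma$, which ranges over a compact convex set. By the minimax theorem, $B_*=B_{\Gamma_*}$ satisfies $\mathcal L(B_*)=\mathcal L_*$. Since $\Xi_\Gamma\preceq\mathcal I^{-1}$, we have $\|B_*\|\le C$. Comparing with $B=\Pi_NG^{-1}\Phi'$ and with $\Gamma=c\,\Pi_N$ shows that $c\le\mathcal L_*\le C$. So (7) gives $R(\hat m)=\mathcal L_*+o(1)$.

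For the lower bound, delete from $A\Gamma_*A$ the spectral components with eigenvalue above $N^{d/2}$. There are at most $QN^{d/2}$ of them. Write the result as $A\Gamma_1A$. Since

$$\Xi_\Gamma=\mathcal I^{-1}-\mathcal I^{-1}(\Gamma+\mathcal I^{-1})^{-1}\mathcal I^{-1},$$

the difference $\Xi_{\Gamma_*}-\Xi_{\Gamma_1}$ has bounded norm and rank at most $QN^{d/2}$. Hence $\tau(\Xi_{\Gamma_1})=\mathcal L_*-o(1)$.

Give $m$ the centred Gaussian prior on $V$ with covariance $(1-\varepsilon)\Gamma_1/T$. The normalized Bayes risk is $\tau(\Xi_{(1-\varepsilon)\Gamma_1})\ge(1-\varepsilon)\tau(\Xi_{\Gamma_1})$. Under this prior, $\sum a_k^2|m_k|^2$ is a weighted sum of independent $\chi_1^2$ variables, with mean at most $(1-\varepsilon)Q$ and weights at most $N^{-d/2}$. Therefore

$$P(m\notin\Theta)\le\exp(-c_\varepsilon N^{d/2}).$$

We may restrict estimators to the bounded convex set $\Theta$, and $\mathrm E(\int m^2)^2\le C$. So the event $m\notin\Theta$ contributes $o(1)$ to the normalized Bayes risk. Thus $R_T\ge(1-\varepsilon)\mathcal L_*-o(1)$ for every $\varepsilon>0$. ∎

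### A.3 Proof of Theorem 3.2

Let $\tilde B=WG^{-1}\Phi'$. The first-order condition for $\mu$ is $Q\mu=\tau(AW\mathcal C)$. Since $cI\preceq\mathcal C\preceq CI$, it keeps $\mu$ in a compact subset of $(0,\infty)$. Also $I-W=\mu A$ on the range of $W$. Hence

$$\mathcal L(\tilde B)=Q\mu^2+\tau(W^2\mathcal C)=\tau(W\mathcal C).$$

Passing to subsequences, we may assume that $\mu$ converges. Then $W\approx\varphi$ for the fixed function $\varphi(\omega)=(1-\mu|\omega|^s)_+$, with $\mu$ at its limit.

The next lemma uses only that the eigenvalues of $G$ and $\Sigma$ lie in $[c,C]$.

**Lemma A.2** *We have $\mathcal L(\tilde B)-\mathcal L_*\to0$ if and only if*

$$WG^{-1}\Phi'\Sigma(I-\mathbf P)\approx0\quad\text{and}\quad[W,\mathcal C]\approx0.\tag{9}$$

*In that case $\Xi_{\Gamma_*}\approx W\mathcal C$.*

**Proof** By (8),

$$\mathcal L(\tilde B)\ge\mathcal L(\tilde B,\Gamma_*)\ge\mathcal L_*+c\|\tilde B-B_*\|_2^2 .$$

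So if the difference tends to zero, then $\tilde B\Sigma\approx B_*\Sigma$. That is,

$$WG^{-1}\Phi'\Sigma\approx\Xi_{\Gamma_*}\Phi'.$$

Multiplying on the right by $I-\mathbf P$ gives the first part of (9). Multiplying by $\Phi G^{-1}$ gives $W\mathcal C\approx\Xi_{\Gamma_*}$. The right side is symmetric, which gives the second part.

Conversely, assume (9). For $\nu>0$, let $F$ be the Lipschitz function $F(w)=\min\{\nu w,\sqrt{w/(1-w)}\}$ on $[0,1]$. Put

$$\Gamma=F(W)\,\mathcal C\,F(W),\qquad W^{(\nu)}=(I-W)F(W)^2 .$$

This $\Gamma$ is feasible, because $\tau(A^2\Gamma)\le\tau(AW\mathcal C)/\mu=Q$. We have $0\preceq W^{(\nu)}\preceq W$. By Riemann sums, $\varepsilon_\nu=\limsup_T\tau(W-W^{(\nu)})$ tends to zero as $\nu\to\infty$.

By (9) and (F2),

$$(\tilde B-B_\Gamma)\Omega=WG^{-1}\Phi'\Sigma-(I-W)\Gamma\Phi'\approx(W-W^{(\nu)})\,\mathcal C\,\Phi' .$$

Since $\Omega\succeq cI$, the last term of (8) at $B=\tilde B$ is at most $C\varepsilon_\nu+o(1)$. Moreover,

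$$\mathcal L(\tilde B,\Gamma)=\tau\{(I-W)W^{(\nu)}\mathcal C\}+\tau(W^2\mathcal C)\ge\mathcal L(\tilde B)-C\varepsilon_\nu-o(1).$$

Hence $\mathcal L_*\ge\tau(\Xi_\Gamma)\ge\mathcal L(\tilde B)-C\varepsilon_\nu-o(1)$. Let $\nu\to\infty$. ∎

By Lemma A.1(d), $\mathbf H\approx\Psi W\Psi'$, and $\|W\|_2$ is bounded away from zero and infinity. Decomposing into blocks along $\mathbf P$ and $I-\mathbf P$ gives

$$\|[\Sigma,\Psi W\Psi']\|_2^2=\|[G^{1/2}\mathcal CG^{1/2},W]\|_2^2+2\|W\Psi'\Sigma(I-\mathbf P)\|_2^2 .$$

By Lemma A.1(d) again, (6) is equivalent to (9). The theorem follows from Lemma A.2, (7) and Theorem 3.1. ∎

### A.4 Proof of Theorem 3.3

For a radial kernel $K$ put

$$K_{tu}=\sum_{l\in\mathbb Z^d}K\{N(X_t-X_u+l)\},\qquad\mathbf M_K=\frac{N^d}{T}\,\mathbf D^{-1/2}[K_{tu}]\,\mathbf D^{-1/2}.$$

Call $K$ *band-limited* if $\hat K(\omega)=\int K(z)e^{-2\pi i\omega'z}dz$ is smooth and compactly supported. In that case, Poisson summation gives, for large $T$,

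$$\Phi\hat K\Phi'=(N^d/T)[K_{tu}].\tag{10}$$

If $K$ is a linear combination of band-limited kernels and indicators of centred balls, then

$$\mathbf M_K\approx\Psi\hat K\Psi'.\tag{11}$$

For band-limited $K$, this follows from (10) and Lemma A.1(c). For the general case, Assumption 2 gives $\|\mathbf M_K\|_2^2\to\int K^2$, and Parseval's identity gives $\|\hat K\|_2^2\le\int K^2+o(1)$. Now approximate $K$ in $L^2$ by band-limited kernels.

**Part (a).** For continuous even $g$ and continuous, compactly supported radial $\varphi$, we claim that

$$\tau\{\varphi\,G^{-1}\Phi'\mathbf T(g)\Phi G^{-1}\}\to g_0\int p^{-1}\int\varphi.\tag{12}$$

By uniform approximation, we may take $g$ to be a trigonometric polynomial and $\varphi=\hat K$ with $K$ band-limited. By (10) and Lemma A.1(c), the left side is

$$T^{-1}\sum_{t,u}\frac{g_{t-u}K_{tu}}{p(X_t)p(X_u)}+o(1).$$

By Assumption 3, the terms with $t\neq u$ contribute $o(1)$. The diagonal terms converge to $g_0K(0)\int p^{-1}$, which proves (12).

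Take $g=f$ and $\varphi=W_\mu^2$. The convex functions $Q\mu^2+\tau(W_\mu^2\mathcal C)$ then converge to the function minimized in $\mathcal R(\sigma_+^2)$. This gives $R(\tilde m)\to\mathcal R(\sigma_+^2)$ and the upper bound on $\sigma_T^2$.

For the lower bound, consider first the auxiliary problem with covariance $\sigma_-^2I$. It satisfies (9), by Lemma A.1(d). Let $\Gamma_0$ be its maximizer in (4), let $\Xi_0=(\Gamma_0^{-1}+c_0G)^{-1}$, and let $W_0$ be its filter. By Lemma A.2 and (12),

$$\tau(\Xi_0)\to\mathcal R(\sigma_-^2),\qquad\Xi_0\approx\sigma_-^2W_0G^{-1}.$$

Now use $\Gamma_0$ in the actual problem. Put $\Xi=\Xi_{\Gamma_0}$ and $\Delta=\mathcal I-c_0G$. The resolvent identity gives

$$\Xi=\Xi_0-\Xi_0\Delta\Xi_0+\Xi_0\Delta\Xi\Delta\Xi_0 .$$

By (F3) and (12) with $g=1/f-c_0$, we have $\tau(\Xi_0\Delta\Xi_0)\to0$. Since $\mathcal I\preceq CG$ and $\|\Xi_0\|\le C$, we also have $\Xi\succeq c\,\Xi_0^2$. Using Lemma A.1(d), we conclude that

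$$\mathcal L_*\ge\tau(\Xi)\ge\mathcal R(\sigma_-^2)+c\|W_0\Delta W_0\|_2^2-o(1).\tag{13}$$

This proves (a).

**Part (c).** Let $C_j(r)$ be $N^d/T^2$ times the number of pairs with $|X_t-X_u|\le rh$ and $|X_{t+j}-X_{u+j}|\le rh$. Partition the product of two tori into cubes of side of order $h$. Let $n_B$ count the points $(X_t,X_{t+j})$ in the cube $B$.

By Cauchy–Schwarz, for each fixed $r$, $C_j(r)$ is of the same order as $N^dT^{-2}\sum n_B^2$. The number of time-reversed pairs in (5) is at most $C\sum n_B^2$. The denominator of (5) is of order $T^2N^{-d}$. So $\kappa_T^{(j)}\to0$ if and only if $C_j(r)\to0$ for one $r$, or equivalently for all $r$.

For band-limited $K$ with $\hat K\ge0$ and a trigonometric polynomial $g$, (10) gives

$$\|\hat K^{1/2}\Phi'\mathbf T(g)\Phi\hat K^{1/2}\|_2^2=\sum_{j,l}g_jg_l\,\frac{N^d}{T^2}\sum_{t,u}K_{tu}K_{t+j,u+l}.\tag{14}$$

Take $g$ to be a Fejér mean of $1/f-c_0$.

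Suppose that $\kappa_T^{(j)}\to0$ for all $j\ge1$ with $c_j\ne0$. Then the terms of (14) with $j=l$ tend to zero, the tails of $K$ being controlled by Assumption 2. The array of inner sums is a Gram matrix, so the other terms tend to zero as well. By (F3), $\Pi_{MN}\Delta\Pi_{MN}\approx0$ for each $M$. Hence $\Delta\approx0$ if $M_T$ increases slowly enough, and then $\mathcal I^{-1}\approx\sigma_-^2G^{-1}$. For $B=W_\mu\mathcal I^{-1}\Phi'\Sigma^{-1}$ we have

$$\mathcal L(B)=Q\mu^2+\tau(W_\mu^2\mathcal I^{-1}).\tag{15}$$

By (12), the minimum of (15) over $\mu$ tends to $\mathcal R(\sigma_-^2)$.

Conversely, suppose that $\sigma_T^2\to\sigma_-^2$. By (13), $W_0\Delta W_0\approx0$. Choose a band-limited $K\ge0$ with $K(0)>0$ and $0\preceq\hat K\preceq CW_0^2$. For example, let $\hat K$ be the self-convolution of a narrow nonnegative radial bump. By (F3), the upper limit of (14) is arbitrarily small when the Fejér mean has high order. If the nonzero $c_j$, $j\ge1$, share one sign, all terms of (14) are nonnegative. The term with $j=l$ then shows that $C_j(r)\to0$ for small $r$ whenever $c_j\ne0$. This proves (c).

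**Part (b).** We write the proof for $\ell=1$, with $\kappa_T(r)=\kappa_T^{(1)}(r)$. For general $\ell$, replace each time step by $\ell$ steps throughout. By (a) and Theorem 3.2, we must show that $[\Sigma,\Psi W\Psi']\approx0$ if and only if $\kappa_T(1)\to1$.

**Lemma A.3** *Let $g$ be continuous and even, with $\gcd\{j\ge1:g_j\neq0\}=1$. Let $\varphi$ be either $(1-\mu|\omega|^s)_+$ or the Fourier transform of the indicator of the unit ball. If $[\mathbf T(g),\Psi\varphi\Psi']\approx0$, then $\kappa_T(r)\to1$ for every $r>0$.*

**Proof** *Step 1: more commuting kernels.* For small $\omega_0$, the radial profile of $\varphi$ has a negative derivative on $(0,\omega_0]$. Beyond $\omega_0$ it stays below $\varphi(\omega_0)$, which is positive. Let $\mathcal K$ be the set of band-limited kernels with $\hat K$ supported in $0<|\omega|<\omega_0$. Each such $\hat K$ equals $F\circ\varphi$ for a Lipschitz $F$ with $F(0)=0$. By (F2) and (11),

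$$[\mathbf T(g),\mathbf M_K]\approx0\qquad\text{for all }K\in\mathcal K.\tag{16}$$

*Step 2: a limiting array.* Draw $(t,u)$ uniformly from the pairs with $|X_t-X_u|\le rh$. By Assumption 2, each of $t$ and $u$ takes any given value with probability $O(1/T)$, so the ends of the sample can be ignored. For $i,l\in\mathbb Z$ put

$$z_{il}=N|X_{t+i}-X_{u+l}|\in[0,\infty],\qquad p_i=p(X_{t+i}),\qquad p_l'=p(X_{u+l}).$$

These variables lie in a compact product space. Pass to a subsequence along which they converge jointly in law, and use the same symbols for the limit. Almost surely:

- $z_{00}<r$, by Assumption 2;
- $p_i=p'_l$ whenever $z_{il}<\infty$, by continuity of $p$;
- each row and each column of $z$ has at most one finite entry, by Assumption 3.

Retain in the squared norm of the commutator (16) only the entries $(t+j,u+l)$ with $|X_t-X_u|\le rh$. Replace $g$ by a Fejér mean $\tilde g$ and let $T\to\infty$. With $K(\infty)=0$, this gives

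$$\mathrm E\Big\{\frac1{p'_l}\sum_i\tilde g_{j-i}K(z_{il})-\frac1{p_j}\sum_i\tilde g_{i-l}K(z_{ji})\Big\}^2\le C\sup|g-\tilde g|^2 .$$

Each sum has at most one nonzero term, so we may let $\tilde g\to g$. Using a countable dense subset of $\mathcal K$, we find that almost surely

$$\frac1{p'_l}\sum_ig_{j-i}K(z_{il})=\frac1{p_j}\sum_ig_{i-l}K(z_{ji})\qquad\text{for all }j,l\in\mathbb Z,\ K\in\mathcal K.\tag{17}$$

*Step 3: the finite entries form a bijection.* We have $K(z)=\int\hat K(\omega)\Lambda(z|\omega|)\,d\omega$, where $\Lambda(x)=1-2\pi^2x^2/d+O(x^4)$ is the spherical average of a plane wave. Suppose that $aK(z)=bK(z')$ for all $K\in\mathcal K$, with $a\ne0$ and $z<\infty$. Then $z'<\infty$, and $a\Lambda(zx)=b\Lambda(z'x)$ for small $x>0$. Hence $a=b$ and $z=z'$.

Write $\beta(i)=l$ when $z_{il}<\infty$. This defines a partial injection with $\beta(0)=0$. Suppose that $\beta(i)$ is defined and $g_{j-i}\ne0$. Applying (17) with $l=\beta(i)$ shows that $\beta(j)$ is defined, and that

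$$z_{j\beta(j)}=z_{i\beta(i)},\qquad g_{j-i}/p_i=g_{\beta(j)-\beta(i)}/p_j .$$

Exchanging $i$ and $j$ gives $p_i=p_j$, and so $g_{\beta(j)-\beta(i)}=g_{j-i}$. The same argument applies to $\beta^{-1}$. By the gcd condition, $\beta$ is therefore a bijection of $\mathbb Z$ that preserves $g_{j-i}$ for all $i,j$. Moreover, $z_{j\beta(j)}=z_{00}$ for all $j$.

*Step 4: the bijection is $\pm$ the identity.* This is the rigidity of Cayley graphs of $\mathbb Z$ (compare Möller and Seifter 1998), and we include the argument. Let $\mathcal S=\{j\ne0:|g_j|\ge\varepsilon\}$. This set is finite, and it has gcd one for small $\varepsilon$. Join two integers when their difference lies in $\mathcal S$. Then $\beta$ is an automorphism of this graph.

Let $n=\max\mathcal S$. Consider the doubly infinite paths in which every segment is the unique shortest path between its ends. These are exactly the progressions with step $\pm n$. Indeed, two different consecutive steps could be swapped, and $n$ steps of length $j<n$ could be replaced by $j$ steps of length $n$. So $\beta$ maps progressions of step $\pm n$ to progressions of step $\pm n$.

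Delete $\pm n$ from $\mathcal S$ and repeat. We find that $\beta$ is affine with slope $\pm1$ on every progression with step in $\mathcal S$. The original graph is connected, so $\beta$ is Lipschitz. All these slopes therefore equal $\lim_{i\to\infty}\beta(i)/i$. As $\mathcal S$ generates $\mathbb Z$, $\beta$ is $\pm$ the identity.

Hence $\min(z_{1,1},z_{1,-1})=z_{00}<r$ almost surely. The event $\min(z_{1,1},z_{1,-1})<r$ is open, so the portmanteau theorem gives $\kappa_T(r)\to1$. ∎

**Lemma A.4** *If $\kappa_T(r)\to1$ and $K$ is the indicator of the ball of radius $r$, then $[\mathbf J,\mathbf M_K]\approx0$.*

**Proof** Let $\mathbf R=[K_{tu}]$. This is a symmetric zero-one matrix with $\|\mathbf R\|_F^2$ of order $T^2h^d$. By Assumptions 2 and 3,

$$\sum_{t,u}\mathbf R_{t-1,u}\mathbf R_{t+1,u}=o(T^2h^d).$$

So $\|\mathbf{JR}\|_F^2=(2+o(1))\|\mathbf R\|_F^2$. Also

$$\operatorname{tr}(\mathbf{JRJR})=2\sum_{t,u}\mathbf R_{tu}(\mathbf R_{t+1,u+1}+\mathbf R_{t+1,u-1})\ge2\kappa_T(r)\|\mathbf R\|_F^2 .$$

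Therefore

$$\|[\mathbf J,\mathbf R]\|_F^2=2\|\mathbf{JR}\|_F^2-2\operatorname{tr}(\mathbf{JRJR})=o(T^2h^d).$$

It remains to handle the weights. The entries of $[\mathbf J,\mathbf R]$ are integers, so their absolute values also sum to $o(T^2h^d)$. The row sums $n_t$ of $\mathbf R$ satisfy $n_t\sim Th^dp(X_t)\int K$ uniformly. For $1<t<T$, row $t$ of the commutator sums to $n_{t+1}+n_{t-1}-2n_t+O(1)$. Hence

$$\sum_t|p(X_{t+1})+p(X_{t-1})-2p(X_t)|=o(T).$$

Summation by parts gives $\sum_t\{p(X_{t+1})-p(X_t)\}^2=o(T)$. It follows that $\|[\mathbf J,\mathbf D^{-1/2}]\mathbf R\|_F^2=o(T^2h^d)$. The product rule for commutators completes the proof. ∎

We can now prove (b). If $[\Sigma,\Psi W\Psi']\approx0$, then Lemma A.3 with $g=f$ gives $\kappa_T(1)\to1$.

Conversely, let $\kappa_T(1)\to1$. By Lemma A.4 and (11), Lemma A.3 applies with $\mathbf T(g)=\mathbf J$. So $\kappa_T(r)\to1$ for every $r$. By Lemma A.4 and (11) again, $[\mathbf J,\Psi\hat K\Psi']\approx0$ for the indicator $K$ of every centred ball. These indicators span a dense subspace of the radial functions in $L^2(\mathbb R^d)$. Hence $[\mathbf J,\Psi W\Psi']\approx0$, and (F3) gives $[\Sigma,\Psi W\Psi']\approx0$. ∎

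### A.5 Proof of Corollary 3.4

The empirical distribution of the design converges to $p\,dx$. Since $S$ is almost everywhere continuous, this measure is invariant under $S$. So every iterate of $S$ is almost everywhere continuous. As the periodic points form a null set, Assumption 3 follows.

Draw $(t,u)$ uniformly from the pairs with $|X_t-X_u|\le h$. By Assumption 2, $(X_t,N(X_u-X_t))$ converges in law to a pair $(x,z)$ of independent variables. Here $x$ has density proportional to $p^2$, and $z$ is uniform on the unit ball. Hence $N|X_{u+1}-X_{t+1}|$ converges in law to $|DS(x)z|$.

In particular, $|X_{u+1}-X_{t+1}|=O_p(h)$. By Assumption 3 at lag two, the event $|X_{t+1}-X_{u-1}|\le h$ therefore has vanishing probability. Thus

$$\kappa_T^{(1)}\to P\{|DS(x)z|\le1\}.$$

This limit is always positive. It equals one exactly when $\|DS\|\le1$ almost everywhere. Now apply Theorem 3.3 along subsequences. ∎

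### A.6 Proof of Proposition 3.5

In (i) to (iv), there is a $\theta<1$ such that $|\operatorname{Cov}(1_B(X_t),1_B(X_{t+j}))|\le C\theta^j$ for all intervals $B$. So the number of points in an interval of length $rh$ has variance $O(Th\log T)$. Apply Chebyshev's inequality to each interval of a partition. Since $\log T/(Th^2)\to0$, Assumption 2 holds in probability. In (v), it holds because the discrepancy is $O(T^{-1+\varepsilon})$ for almost every $\alpha$ (Kuipers and Niederreiter 1974, Chapter 2). In (vi) it is immediate.

*(i)* Assumption 3 holds because joint densities exist. For the counts $n_B$ in the proof of Theorem 3.3(c), mixing gives $\sum_B\operatorname{Var}n_B=O(T\log T)$. The bounded joint density gives $\sum_B(\mathrm En_B)^2=O(T^2h^2)$. So $\kappa_T^{(1)}\to0$ in probability, and Theorem 3.3(c) applies.

*(ii)* The lower bound is Corollary 3.4. For the upper bound, note that

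$$\sigma_e^2\Sigma^{-1}=(1+\rho^2)I-\rho\mathbf J$$

up to a matrix of rank two. Let $Ug(x)=g(bx)$. Lemma A.1(a), applied at degree $b\bar N$, gives

$$\sigma_e^2\mathcal I\approx\Pi(I-\rho U)'(I-\rho U)\Pi$$

for slowly increasing $M_T$. The inverse of a compression of a positive operator is at most the compression of its inverse. The diagonal entry of $(I-\rho U)^{-1}(I-\rho U')^{-1}$ at frequency $k$ is $\sum_{i\ge0}\rho^{2i}\,1(b^i\text{ divides }k)$. Its average over $k$ is $1/(1-\rho^2/b)$. Substituting in (15) gives the bound.

*(iii) and (iv)* In the Fourier basis, each entry of $\mathcal I$ has variance $O(1/T)$, by mixing. Up to entries of order $1/T$, its mean is diagonal, with entries $(1+\rho^2-2\rho q\cos2\pi k\alpha)/\sigma_e^2$ for $k\ne0$. So $\mathcal I$ and $\mathcal I^{-1}$ are asymptotically diagonal in $\|\cdot\|_2$.

Apply Lemma A.2 with $(\Phi,\Sigma)$ replaced by $(\Sigma^{-1/2}\Phi,I)$, which leaves $\mathcal L_*$ unchanged. Condition (9) holds, so $\mathcal L_*$ is the minimum of (15) over $\mu$, up to $o(1)$. The effective variance thus converges to the average over $k$ of $\sigma_e^2/(1+\rho^2-2\rho q\cos2\pi k\alpha)$. For $\alpha=0$ this is the value in (iv). For irrational $\alpha$, Weyl's equidistribution theorem gives the value in (iii).

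*(v)* This is Corollary 3.4 together with Theorem 3.3(a).

*(vi)* Here $G=I$ and $\mathbf H$ is circulant. Up to errors of the kind in (F3), $\Sigma$ is circulant with eigenvalues $f(k/T)$. So (6) holds, and $\tau(W^2\mathcal C)=f(0)\tau(W^2)+o(1)$. Finally, $f(0)=\sigma_e^2/(1-\rho)^2$. ∎

### A.7 Proof of Proposition 3.6

The residual vector $\hat\epsilon=(I-\mathbf P)Y$ satisfies

$$T^{-1}\mathrm E\|\hat\epsilon-\epsilon\|^2\le C(\bar N^d/T+\bar N^{-2s})\to0$$

uniformly over $\Theta$, by Lemma A.1(b). So the rounded parameter estimates are consistent, uniformly over $\Theta$.

Consider a fixed point of the net, with spectral density $\tilde f$. Let $\zeta=\sup\max(f/\tilde f,\tilde f/f)$. Its covariance matrix and $\Sigma$ are each at most $\zeta$ times the other. By (7), the corresponding estimator (3) therefore has normalized risk at most $\zeta^2\mathcal L_*+o(1)$, uniformly over the net.

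This estimator has the form $By$, with $\|B\|\le C$ and $\mathcal L(B)\le C$. Its normalized loss is a Gaussian quadratic form with variance $O(N^{2s}/T)=O(N^{-d})$. So the expected maximum, over the net, of the deviations of the losses from their means is $O(N^{-d/2}\log^2T)=o(1)$.

At the selected point, $\zeta$ is bounded and tends to one in probability. Hence $R(\hat m^*)\le\mathcal L_*+o(1)$, and Theorem 3.1 completes the proof. ∎
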